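# Short Proofs for Learning with Malicious Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Kriķis, Sloan and Turán proved that a concept class that is polynomially closed under finite exceptions, and learnable in polynomial time from equivalence and membership queries, remains learnable when the membership oracle lies on a maliciously chosen set of strings. We give a simpler proof of this theorem in its full generality. The lying oracle is treated as a hypothesis to be repaired, and the given learner serves only to find a point where that hypothesis is wrong. When exceptions can be added to hypotheses efficiently, a single run of the learner suffices.

The same authors gave separate algorithms for monotone DNF formulas with lies and with finite exceptions. We obtain both results, and their combination, from one algorithm and one short lemma, with smaller query bounds.

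**Keywords:** Concept learning, queries, errors, exceptions

## 1. Introduction

An algorithm that learns from queries can be derailed by one wrong answer. Angluin, Kriķis, Sloan and Turán (1997), hereafter AKST, asked when this can be prevented. In their model an adversary lies persistently on some membership queries, while equivalence queries stay reliable. The learner must identify the target exactly, and its running time may depend polynomially on the total size of the strings lied about.

### 1.1. Errors and Finite Exceptions

We take the main theorem of AKST to be their general transformation (their Theorem 7): for classes polynomially closed under finite exceptions, lies do not destroy polynomial-time learnability. Their proof follows a learner that receives a mixture of information about the target and about the liar. It then shows, by contradiction, that the learner cannot run for long before two of its answers conflict.

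In Section 3 we avoid the mixture altogether. Any learner can be used to find a point where a black-box concept differs from the target, a fact that involves neither lies nor exceptions. We take the lying oracle as the black box and correct it one point at a time.

### 1.2. Monotone DNF Formulas

Monotone DNF formulas are not closed under exceptions, so AKST treat them separately, once with lies (their Theorem 5) and once with exceptions (their Theorem 6). In Section 4 we prove both results together. The algorithm keeps every point on the path down from a positive counterexample. Even when a lie sends the path astray, the point just before the lie represents permanent progress.

### 1.3. Related Work

The closest earlier work is AKST and its conference version (Angluin & Kriķis, 1994). The view of a lying oracle as a finite variant of the target is theirs, as is the plan of paying for each new run of the learner with an exposed lie. Closure under exceptions comes from Board and Pitt (1992).

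Our subroutine TEST is the loop used in black box checking (Peled, Vardi & Yannakakis, 1999), with the equivalence oracle in place of a model checker. In that loop a counterexample is tried on the black box, and it either exposes a real fault or is handed to the learner. Restarting a learner after conflicting observations is also used in automata learning (Ferreira et al., 2023).

The descent in Section 4 goes back to Valiant (1984) and Angluin (1988). Angluin and Slonim (1994) add several candidate terms at once and let negative counterexamples remove the wrong ones. The threshold for discarding a term and the table of misclassified counterexamples are taken from AKST.

Bisht, Bshouty and Khoury (2008) proved a transformation under a different hypothesis, closure under projection, and Bennet and Bshouty (2005) treat attribute-efficient learning with corrupt oracles. We use neither result, and we compare our query bounds only with those of AKST.

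## 2. Preliminaries

### 2.1. Concepts and Concept Classes

A *concept* is a $\{0,1\}$-valued function on a set of strings, its domain. The strings need not have equal length. A *concept class* $H$ is a set of concepts with representations, and the *size* of a concept is the length of its shortest representation. All concepts in a learning problem have the same domain as the target.

For a finite subset $S$ of the domain, $f\oplus S$ is the concept that differs from $f$ exactly on $S$. The *table-size* of $S$ is $\|S\|=\sum_{x\in S}(|x|+1)$. The class $H$ is *polynomially closed under finite exceptions* if there is a polynomial $p$ such that, for every $f\in H$ of size $s$ and every finite $S$, the concept $f\oplus S$ is in $H$ and has size at most $p(s,\|S\|)$. No algorithm for finding a representation of $f\oplus S$ is assumed. All bounding polynomials are taken to be nondecreasing.

### 2.2. Queries

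Let $f$ be the target. An *equivalence query* $\mathrm{EQ}(h)$ returns "yes" if $h=f$. Otherwise it returns a *counterexample* $x$ with $h(x)\ne f(x)$, which is positive or negative according to its *label* $f(x)=1-h(x)$. Hypotheses are represented in $H$, or in another class if the queries are *extended*. As in the algorithms of AKST, hypotheses can be evaluated in polynomial time.

A standard *membership query* $\mathrm{MQ}(x)$ returns $f(x)$. A *malicious membership query* $\mathrm{MMQ}(x)$ may return the wrong bit. Repeated queries get the same answer, and the set $S$ of strings lied about during a run satisfies $\|S\|\le L$. We write
$$\ell=|S|\le L,\qquad g=f\oplus S.$$
Every MMQ in the run is then answered according to $g$. Our arguments concern one arbitrary run, so they allow the adversary to choose $S$ on-line.

A *polynomial-time learner* must halt with a representation of the target. At each moment, its time so far must be polynomial in the size of the target and the length $n$ of the longest counterexample so far. With malicious queries the polynomial may also depend on $L$. We may assume that a learner stops only on hearing "yes", since it can submit its output as a last equivalence query.

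### 2.3. Monotone DNF Formulas

Here the domain is $\{0,1\}^n$, ordered coordinatewise. If $v[i]=1$, then $v-e_i$ denotes $v$ with bit $i$ cleared, and $v$ is a *parent* of $v-e_i$. A point has at most $n$ parents. We identify a monotone term with the least point $t$ satisfying it, and say that $t$ *covers* $x$ if $t\le x$. A monotone DNF formula is a disjunction of such terms, and the empty disjunction is false. Every minimal positive point of a formula is one of its terms.

## 3. The General Transformation

In this section, LEARN is a learner for $H$ that uses equivalence and standard membership queries. Its time bound on targets of size $\sigma$ is the polynomial $q(\sigma,n)$.

### 3.1. The Algorithm

Algorithm REPAIR, in Figure 1, maintains a set $T$ of exposed lies. Its current guess at the target is $u=g\oplus T$. It has no representation of $u$, but it can compute $u(x)$ with one MMQ and one lookup in $T$. Subroutine TEST needs nothing more. In all figures, **Output** ends the whole computation.

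```
REPAIR()
{
    T = ∅
    For (ever)
        Add TEST(g ⊕ T) to T
}

TEST(u)
{
    Run a fresh copy of LEARN
    When it asks MQ(x):
        Answer u(x)
    When it asks EQ(h):
        If ((x = EQ(h)) == "yes")  Output h
        Else If (u(x) == h(x))     Return x
        Else                       Answer x
}
```
*Figure 1.* Algorithm REPAIR and its subroutine. **Answer** replies to LEARN, while **Return** abandons LEARN and leaves TEST.

### 3.2. Analysis of REPAIR

**THEOREM 1** (AKST, Theorem 7). *Suppose that $H$ is polynomially closed under finite exceptions. If $H$ has a polynomial-time learner using equivalence and standard membership queries, then it has one using equivalence and malicious membership queries.*

The proof rests on the following property of TEST.

**LEMMA 1.** *If $u\in H$ has size at most $\sigma$, then within $q(\sigma,n)$ steps of LEARN, the call TEST$(u)$ either outputs $f$ or returns a point where $u$ and $f$ differ.*

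**Proof:** Every answer given to LEARN is correct for the target $u$, because a counterexample $x$ is passed on only if $u(x)\ne h(x)$. So the run of LEARN is finite and obeys its time bound. LEARN never hears "yes", so the call ends with an output or a return. An output has been accepted by EQ, and a returned point satisfies $u(x)=h(x)\ne f(x)$. ∎

**Proof of Theorem 1:** Let $f$ have size $s$. Suppose that $T\subseteq S$, as is true initially. Then
$$g\oplus T=f\oplus(S\setminus T),$$
so by closure $g\oplus T$ is in $H$ and has size at most $p(s,L)$. By Lemma 1, the next call to TEST outputs $f$ or returns a point of $S\setminus T$. In the latter case $T$ grows and remains a subset of $S$, which can happen at most $\ell$ times. Hence REPAIR outputs $f$ after at most
$$(\ell+1)\,q\bigl(p(s,L),n\bigr)$$
steps of LEARN. Handling a query takes at most one EQ, one MMQ, one lookup in $T$ and one evaluation of $h$. The total time is therefore polynomial in $s$, $n$ and $L$. ∎

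REPAIR submits only hypotheses produced by LEARN. Thus a learner with hypotheses in $H$ yields another such learner, and the theorem holds equally for extended queries. If LEARN expects a size bound as input, it is given $p(s,L)$. Otherwise REPAIR need not know $L$.

### 3.3. Learning without Restarts

Theorem 1 is now proved. We add that one run of LEARN is enough whenever a hypothesis for $h\oplus T$ can be computed from $h$ and $T$ in polynomial time. This holds for DFA's, by taking a product with the prefix tree of $T$. It also holds whenever hypotheses may carry exception tables. Algorithm LEARNONCE, in Figure 2, lets LEARN learn the liar $g$ and applies the corrections to its hypotheses.

```
LEARNONCE()
{
    T = ∅
    Run LEARN
    When it asks MQ(x):
        Answer MMQ(x)
    When it asks EQ(h):
        While ((x = EQ(h ⊕ T)) ≠ "yes"  &&  MMQ(x) == h(x))
            Add x to T
        If (x == "yes")  Output h ⊕ T
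        Else             Answer x
}
```
*Figure 2.* Algorithm LEARNONCE.

**THEOREM 2.** *Under the hypotheses of Theorem 1, suppose also that $h\oplus T$ can be computed in polynomial time. Then LEARNONCE identifies $f$ in polynomial time. It makes at most $\ell$ equivalence queries beyond those in one run of LEARN on the target $g$.*

**Proof:** Every answer given to LEARN is correct for $g$, a concept in $H$ of size at most $p(s,L)$. If $T\subseteq S$ and $x$ is about to be added to $T$, then $g(x)=h(x)$, and so
$$(g\oplus T)(x)=(h\oplus T)(x)\ne f(x).$$
This means that $x\in S\setminus T$. The body of the **While** loop is therefore executed at most $\ell$ times in all, and $\|T\|\le L$ throughout. The run of LEARN is finite and obeys its time bound, and the algorithm can end only when EQ accepts. ∎

## 4. Monotone DNF Formulas with Lies and Exceptions

In this section the target is $f=\varphi\oplus E$, where $\varphi$ is a monotone DNF formula with $m$ terms and $|E|\le k$. Put
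$$D=E\cup S,\qquad d=k+\ell.$$
Then $|D|\le d$, and both $f$ and $g$ agree with $\varphi$ outside $D$.

### 4.1. The Algorithm

Algorithm KEEPPATHS, in Figure 3, stores the labeled counterexamples in $C$. It stores in $P$ every point that either oracle has called positive. Nothing is ever deleted from either set.

```
KEEPPATHS(k)
{
    P = C = ∅
    For (ever)
    {
        h = the disjunction of all t ∈ P that cover
            at most k negative counterexamples in C
        T = the points of C that h misclassifies
        If ((x = EQ(h ⊕ T)) == "yes")  Output h ⊕ T
        Add x, with its label, to C
        If (x is positive)  P = P ∪ DESCEND(x)
    }
}

DESCEND(v)
{
    For (i = 1; i ≤ n; i++)
        If (v[i] == 1  &&  MMQ(v − e_i) == 1)
            v = v − e_i
    Return all values taken by v, including the first
}
```
*Figure 3.* Algorithm KEEPPATHS and its subroutine.

### 4.2. Analysis of KEEPPATHS

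**THEOREM 3.** *KEEPPATHS$(k)$ identifies $f$ in time polynomial in $m$, $n$ and $d$. It receives at most $m+k+(n+k+1)d$ counterexamples and makes at most $n(m+k+nd)$ malicious membership queries. If $k=0$, all its hypotheses are monotone DNF formulas.*

The case $k=0$ gives Theorem 5 of AKST, the case $\ell=0$ gives their Theorem 6, and the general case gives their Corollary 7.

Call $t$ an *anchor* if $\varphi(t)=1$ and $t$ is either a minimal positive point of $\varphi$ or a parent of a point of $D$. There are at most $m+nd$ anchors.

**LEMMA 2.** *If $\varphi(x)=1$, then DESCEND$(x)$ contains an anchor.*

**Proof:** Until a point of $D$ is queried, all answers agree with $\varphi$, so $\varphi(v)=1$. If a point of $D$ is ever queried, the value of $v$ at the first such query is an anchor.

Otherwise, consider the final $v$. For each $i$ with $v[i]=1$, step $i$ found that $\varphi(v'-e_i)=0$ for some $v'\ge v$. By monotonicity $\varphi(v-e_i)=0$. So $v$ is a minimal positive point of $\varphi$. ∎

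**Proof of Theorem 3:** Each hypothesis $h\oplus T$ is correct on $C$, so no counterexample is repeated. In particular, at most $k$ counterexamples lie in $E$. Any other counterexample $x$ lies outside both $E$ and $T$, so $h(x)\ne f(x)=\varphi(x)$. There are two cases.

*Case 1: $\varphi(x)=0$ and $h(x)=1$.* Charge $x$ to a term $t$ of $h$ that covers it. By monotonicity $\varphi(t)=0$, yet one of the oracles called $t$ positive, so $t\in D$. After $k+1$ charges, $t$ is never again a term of $h$. This case therefore occurs at most $(k+1)d$ times.

*Case 2: $\varphi(x)=1$ and $h(x)=0$.* By Lemma 2, DESCEND$(x)$ contains an anchor $t\le x$. Since $\varphi(t)=1$, every negative counterexample covered by $t$ lies in $E$, so there are at most $k$ of them. If $t$ were already in $P$, it would be a term of $h$, giving $h(x)=1$. So $P$ gains a new anchor, and this case occurs at most $m+nd$ times.

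Adding the three counts gives the bound on counterexamples. At most $k+m+nd$ of them are positive, and each of these costs at most $n$ membership queries. Since $|P|\le(n+1)|C|$, every round takes polynomial time.

Finally, let $k=0$. No term of $h$ covers a negative counterexample in $C$. Each positive counterexample in $C$ lies in $P$ and, as $f$ is monotone, covers no negative one, so it is a term of $h$. Hence $T$ is always empty. ∎

If no bound on $|E|$ is known, use the threshold $\lfloor\sqrt r\rfloor$ in round $r$, and put $k=|E|$ in the analysis. During the first $R$ rounds, Case 1 occurs at most $(\sqrt R+1)d$ times. The argument for Case 2 applies from round $k^2$ on. If all $R$ rounds yield counterexamples, then
$$R\le k^2+k+m+nd+(\sqrt R+1)d.$$
Since $d\sqrt R\le(R+d^2)/2$, this gives $R=O(m+nd+d^2)$.

## 5. Comparison of the Proofs

The transformation of AKST passes each counterexample to the learner unless it conflicts with an earlier membership answer. It needs a log of counterexamples and a log of membership answers. The concept that explains a run can be named only afterwards, from the lies told before a chosen time limit. Their Claim 9 justifies this by two nested arguments by contradiction, using the order in which strings enter the logs.

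TEST instead spends one membership query on each counterexample. The learner then faces the single concept $u$ throughout, and its time bound applies directly. Both logs and the argument about their order disappear. The count of runs is the same as in AKST, and in Theorem 2 the restarts disappear as well.

For monotone DNF formulas with lies, AKST correct the membership oracle as counterexamples arrive, and must count the local minima of a changing sequence of functions. This takes two lemmas, five claims, two corollaries and a division into stages and substages. Exceptions take a second algorithm, a further lemma and three more claims. KEEPPATHS never corrects the oracle, so one fixed set of anchors measures progress in both problems.

## 6. Summary

Theorem 1 recovers the general transformation with no added assumption. Theorem 2 reduces it to one run of the learner when exceptions can be added efficiently. Table 1 lists the bounds given by Theorem 3.

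*Table 1.* Query bounds for monotone DNF formulas with $m$ terms and $n$ variables.

| Problem | Queries | AKST | Theorem 3 |
|---|---|---|---|
| $\ell$ lies | Equivalence | $O(m+n\ell)$ | $m+(n+1)\ell+1$ |
| $\ell$ lies | Membership | $O(mn^2+\ell n^3)$ | $mn+\ell n^2$ |
| $k$ exceptions | Equivalence | $O(m^2n^2k^3)$ | $m+(n+k+2)k+1$ |
| $k$ exceptions | Membership | $O(mn^2+kn^3)$ | $mn+kn(n+1)$ |

## 7. Discussion and Open Problems

We have not revisited the results of AKST that are specific to omissions, where the oracle may decline to answer but never lies. With $\ell$ omissions they learn monotone DNF formulas from $m+\ell+1$ equivalence queries and $n(m+\ell)$ membership queries, and they ask how closely this can be approached with lies. Theorem 3 matches the terms in $m$, but its terms in $\ell$ are larger by a factor of about $n$. We do not know whether that factor can be removed.

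A second question concerns Theorem 2. Can its additive cost be achieved with hypotheses in $H$ when small representations of $h\oplus T$ exist but cannot be found efficiently?
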